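\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\CW}{\mathrm{CW}}
\newcommand{\un}[1]{\langle #1\rangle}

\title{The laser method without extraction bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the minimum of three role totals, which governs every stage
of the laser method and of combination-loss analysis, can be replaced by
a fixed weighted average. For a point of the asymptotic spectrum with
matrix multiplication exponent $\tau$, the symmetrized weights are
$((2\tau-3)/3,\,(3-\tau)/3,\,(3-\tau)/3)$. A surplus in the first role
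thus enlarges the extracted matrices. The rule is optimal as a function
of the marginal entropies, and it decides when a tight tensor
asymptotically restricts to a direct sum of equally oriented
matrix--vector products. We also give a construction with no retained
exponent. For large $N$, the Coppersmith--Winograd power
$\CW_5^{\otimes N}$ restricts to a single square matrix product of volume
at least $12.9^N$, over every field and without auxiliary tensors. The
resulting exponent is below $2.283$, compared with $2.37115924$ for
Zadeh's analysis of the same tensor and the barrier $2.3078$ for the laser
method with merging. Both results use OpenAI's separation principle.
Neither improves the bound $\omega\le9/4$.
\end{abstract}

\section{Introduction}

We remove the bottleneck minima from the laser method and extract larger
matrix products from the Coppersmith--Winograd tensor $\CW_5$. The first
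result is an inequality for all tight block tensors. The second is a
specific construction with a certificate of twenty-two rows.

Fix a field. The exponent $\omega$ is the infimum of the numbers $a$ for
which the tensor $\un{n,n,n}$ of $n\times n$ matrix multiplication has
rank $O(n^a)$. From 1990 to 2026, the best bounds on $\omega$ came from
applying the laser method to
\[
 \CW_q=\sum_{i=1}^q(x_0y_iz_i+x_iy_0z_i+x_iy_iz_0)
       +x_{q+1}y_0z_0+x_0y_{q+1}z_0+x_0y_0z_{q+1},
\]
which has border rank $q+2$~\cite{cw}. Combination-loss
analysis~\cite{dwz,vxxz,advxxz} refines this method. Each of its stages
computes three role totals $R_X,R_Y,R_Z$ and retains only their minimum.
Dupont et al.~\cite{dupont} optimized the resulting program at recursion
level four, and Zadeh~\cite{zadeh} reached $2.37115924$.

Zadeh's search replaces every minimum by the average of the roles. He
treats this as a surrogate that proves nothing by itself, and corrects the
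parameters until the roles nearly agree. We ask whether that correction
is needed: \emph{is the gap between the average and the minimum a real
loss?} For marginal entropies it is not, and the surplus is worth at least
as much as the surrogate predicts.

To state this, write $\un n$ for the diagonal tensor of size $n$. Let
$I_w(n)$ be the inner product of length $n$ between the two legs other
than $w\in\{X,Y,Z\}$, so that
$\un{n,n,n}=I_X(n)\otimes I_Y(n)\otimes I_Z(n)$. A \emph{spectral point}
is a nonnegative function $\phi$ on tensors that is monotone under
restriction, additive under $\oplus$, multiplicative under $\otimes$, and
equal to $1$ on $\un1$. It has exponents $p_w$, defined by
$\phi(I_w(n))=n^{p_w}$. Put
\begin{equation}\label{eq:weights}
 \tau=p_X+p_Y+p_Z,\qquad
 \theta=(\theta_X,\theta_Y,\theta_Z)=(p_Y+p_Z-1,\ 1-p_Y,\ 1-p_Z).
\end{equation}
Then $2\le\tau\le\omega$, and $\theta$ is a probability vector.

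A \emph{tight block tensor} is a tensor $T=\sum_{s\in D}T_s$ whose legs
are graded by integers, with $s_X+s_Y+s_Z$ constant on the set $D$ of
nonzero blocks. For a distribution $\alpha$ on $D$, the penalty
$P(\alpha)$ is the largest entropy of a distribution on $D$ with the same
marginals $\alpha_X,\alpha_Y,\alpha_Z$, minus $H(\alpha)$. Logarithms are
binary.

\begin{theorem}\label{thm:laser}
For every tight block tensor $T$, every distribution $\alpha$ on its
nonzero blocks, and every spectral point $\phi$,
\[
 \log\phi(T)\ge
 \theta_X\bigl(H(\alpha_X)-P(\alpha)\bigr)+\theta_YH(\alpha_Y)
 +\theta_ZH(\alpha_Z)+\sum_s\alpha(s)\log\phi(T_s).
\]
Equality holds at every $\phi$ for $T=\un g\otimes I_Z(a)\otimes I_Y(b)$,
with its monomials as blocks and $\alpha$ uniform.
\end{theorem}

Suppose that $P(\alpha)=0$, give the first role to the leg of largest
entropy, and average over the six permutations of $\phi$. The usual term
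$\min_wH(\alpha_w)$ then becomes
\begin{equation}\label{eq:rule}
 \overline H+(\tau-2)\bigl(\max_wH(\alpha_w)-\overline H\bigr),
 \qquad \overline H=\tfrac13\sum_wH(\alpha_w).
\end{equation}
The same weights apply to the whole recursive program. In the next
statement, the role totals $R_{t,k}$ at stage $t$, the level-two term
$E_2$ and the matrix-size exponent $M$ are those of~\cite{zadeh}. We
recall them in Section~\ref{sec:recursion}.

\begin{theorem}\label{thm:recursive}
Take any admissible combination-loss parameters for $\CW_q$, $q\ge1$, at
any level $\ell^*\ge2$. Put $\overline R_t=\frac13\sum_kR_{t,k}$ and
$J=\sum_t(R_{t,X}-\overline R_t)$. Every spectral point satisfies
\begin{equation}\label{eq:recursive}
 2^{\ell^*-1}\log\phi(\CW_q)\ge
 E_2+\sum_t\overline R_t+(\tau-2)J+\tau M.
\end{equation}
\end{theorem}

In particular, the average-role surrogate is a rigorous bound whenever
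$J\ge0$. For either sign of $J$, the right side of \eqref{eq:recursive} is
at least the published minimum-based expression. Our last result does
without the retained exponent altogether.

\begin{theorem}\label{thm:cw5}
Over every field and for all sufficiently large $N$, the tensor
$\CW_5^{\otimes N}$ restricts to $\un{n,n,n}$ for some $n$ with
$n^3\ge12.9^N$. The exponent certified by this restriction is at most
$3\log7/\log12.9<2.283$.
\end{theorem}

OpenAI has proved $\omega\le9/4$ by other means~\cite{oai94}, and the
proof extends to every field~\cite{lu,li,dlsw}. Theorem~\ref{thm:cw5} is
therefore a result about the tensor $\CW_5$, and is not a new bound on
$\omega$. Table~\ref{tab:history} compares it with earlier analyses of
that tensor. It passes the barrier $2.3078$ of Ambainis, Filmus and
Le~Gall~\cite{aflg}, which applies to zeroing out followed by merging.
Our restrictions use general linear maps. For these, Alman's barrier at
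about $2.219$ applies~\cite{alman}.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llr@{}}
\toprule
Work & Analysis of $\CW_5$ & Exponent\\
\midrule
Coppersmith and Winograd~\cite{cw,aflg} & first power & $2.3935$\\
Alman et al.~\cite{advxxz} & combination loss, level three & $2.371339$\\
Dupont et al.~\cite{dupont} & combination loss, level four & $2.371177$\\
Zadeh~\cite{zadeh} & combination loss, level four & $2.37115924$\\
\midrule
\textbf{This paper} (Section~\ref{sec:consequences})
 & first power, unbalanced roles & $\mathbf{2.341}$\\
\textbf{This paper} (Theorem~\ref{thm:cw5})
 & no retained exponent & $\mathbf{2.283}$\\
\bottomrule
\end{tabular}
\caption{Exponents obtained from $\CW_5$ and its border rank $7$. One can
also use $\omega\le9/4$ to convert the retained exponent of~\cite{zadeh}
into matrix dimensions, which gives about $2.326$.}
\label{tab:history}
\end{table}

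\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A linear extraction rule.} We hash only until the first leg
identifies its block. The remaining sharing on each other leg is converted
into an inner product. This works in the presence of the compatibility
tests of combination-loss analysis.
\item \textbf{An exact conversion criterion.} Strassen's support
functionals determine the asymptotic subrank of a tight
tensor~\cite{strassen91}. We show that they also decide asymptotic
restriction from a tight tensor to any direct sum of matrix--vector
products whose matrices lie on the same leg
(Corollary~\ref{cor:matvec}).
\item \textbf{A parity degeneration.} We give a way to use both corners
of a four-block tensor. It is applied to the level-two constituent
$T_{112}$ and to a degeneration of $\CW_5^{\otimes2}$.
\end{enumerate}

The principle that a shared leg can be separated at no asymptotic cost is
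due to OpenAI~\cite{oai258,oai94}. We use the form given by Do\u{g}an,
Lysikov, Sakabe and Walter~\cite{dlsw}; see also~\cite{lu,li}. The
completion step in Lemma~\ref{lem:completion} is also from~\cite{oai258}.
That paper obtains $2.258$ from $\CW_1$ with charged auxiliary tensors,
and is the closest earlier work to Theorem~\ref{thm:cw5}. Our hash
functions come from~\cite{cw}, the order of the compatibility tests
from~\cite{advxxz}, and the repair of holes from~\cite{dwz,vxxz}. Earlier
refinements of the minimum-based rule include a reduction of the
penalty~\cite{avw} and the staggered extraction of~\cite{oaistag}, which
gives $\omega<2.371055$.

Section~\ref{sec:setting} sets up the tools. Section~\ref{sec:extraction}
proves Theorems~\ref{thm:laser} and~\ref{thm:recursive}.
Section~\ref{sec:construction} gives the construction for $\CW_5$, and
Section~\ref{sec:verification} verifies it. The appendix proves two
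auxiliary lemmas.

\section{Spectral values and split distributions}
\label{sec:setting}

\subsection{Duality and separation}

Write $S\lesssim T$ if $S^{\otimes N}$ is a restriction of
$\un{2^{o(N)}}\otimes T^{\otimes N}$. We use the following facts from
Strassen's theory~\cite{strassen88}. Spectral points are monotone under
degeneration, they satisfy $2\le\tau\le\omega$, and
\begin{equation}\label{eq:duality}
 S\lesssim T\quad\Longleftrightarrow\quad
 \phi(S)\le\phi(T)\text{ for every spectral point }\phi.
\end{equation}
They are subadditive under ordinary sums, since $S+S'$ is a restriction of
$S\oplus S'$. Since $p_w\le1$ and $\tau\ge2$, the weights
\eqref{eq:weights} are nonnegative. For $\sigma\in S_3$, permuting the
legs gives another spectral point $\phi^\sigma(T)=\phi(\sigma T)$, with
permuted exponents.

Keeping only $x_0,x_{q+1},y_0,y_1,z_0,z_1$ restricts $\CW_q$ to $\un2$.
Hence, for $T=\CW_q$, the factor $\un{2^{o(N)}}$ can be supplied by $o(N)$
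further copies of $T$.

We say that $U_1,\dots,U_K$ \emph{share only leg $w$} if they use pairwise
disjoint sets of variables on each of the other two legs.

\begin{lemma}[Separation~\cite{oai94,dlsw}]\label{lem:sep}
If $U_1,\dots,U_K$ share only leg $w$, then
\[
 \phi\Bigl(\sum_hU_h\Bigr)\ge\tfrac12K^{p_w-1}\sum_h\phi(U_h).
\]
\end{lemma}

\begin{proof}
Take $w=X$. Tensor the sum with the polynomial multiplication tensor
$\sum_{i,j=1}^Kx_iy_jz_{i+j}$, which has border rank $2K-1$. Give the
$X$-variables with new index $i$ the weight $i^2$. In $U_h$, give the
$Y$-variables with index $j$ the weight $h^2+2hj$ and the $Z$-variables
with index $k$ the weight $-2hk$. Each term has total weight $(i-h)^2$.
The terms of weight zero form $\bigoplus_hU_h\otimes I_X(K)$, which is
therefore a degeneration of the product. Apply $\phi$.
\end{proof}

\subsection{Values at prescribed split distributions}

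Suppose that the variables on each leg of $T\ne0$ are partitioned by
\emph{fine labels}. Let $\Gamma_T$ be the polytope of triples
$\beta=(\beta^X,\beta^Y,\beta^Z)$ that are marginals of a distribution on
the nonzero fine blocks. Variables of $T^{\otimes N}$ carry words of fine
labels. Let $T^{\otimes N}[\beta,\varepsilon]$ keep those words whose
empirical distribution, or \emph{type}, is within $\varepsilon$ of
$\beta^w$ in the maximum norm. Write $T^{\otimes N}[\beta]$ when
$\varepsilon=0$. For $\beta\in\Gamma_T$, define
\[
 \Phi_T(\beta)=\inf_{\varepsilon>0}\ \lim_{N\to\infty}
    \frac1N\log\phi\bigl(T^{\otimes N}[\beta,\varepsilon]\bigr).
\]
The limit exists by supermultiplicativity. Clearly
$0\le\Phi_T\le\log\phi(T)$, and concatenating two groups of positions
shows that $\Phi_T$ is concave. There are only polynomially many types.
By subadditivity, for each $\varepsilon>0$ and all large $N$ there is thus
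an exact type $\beta'\in\Gamma_T$, within $\varepsilon$ of $\beta$, with
\begin{equation}\label{eq:exact-type}
 \log\phi\bigl(T^{\otimes N}[\beta']\bigr)\ge N\Phi_T(\beta)-o(N).
\end{equation}
The next two lemmas are proved in the appendix.

\begin{lemma}[Holes]\label{lem:holes}
Suppose that each leg of $U$ is partitioned into $2^{O(N)}$ classes, and
that a finite group of automorphisms of $U$ permutes the classes of each
leg transitively. If $U'$ is obtained by deleting at most a quarter of the
classes on each leg, then $\phi(U')\ge2^{-O(\log^2N)}\phi(U)$.
\end{lemma}

\begin{lemma}[Products]\label{lem:product}
With pairs as fine labels and products taken on each leg,
$\Phi_{T\otimes T'}(\beta\otimes\beta')\ge\Phi_T(\beta)+\Phi_{T'}(\beta')$.
\end{lemma}

\section{Extraction without minima}
\label{sec:extraction}

\subsection{One extraction stage}

Let $T=\sum_{s\in D}T_s$ be a tight block tensor whose fine labels refine
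its grading. Choose a distribution $\alpha$ on $D$ and triples
$\beta_s\in\Gamma_{T_s}$, and put
$\overline\beta=\sum_s\alpha(s)\beta_s$. Define
\begin{equation}\label{eq:roles}
\begin{aligned}
 r_X&=H(\alpha_X)-P(\alpha),\\
 r_Y&=H(\overline\beta^Y)-\max\Bigl\{\sum_s\alpha(s)H(\gamma_s^Y):\
   \gamma_s^X=\beta_s^X,\
   \sum_s\alpha(s)\gamma_s^Y=\overline\beta^Y\Bigr\},\\
 r_Z&=H(\overline\beta^Z)-\max\Bigl\{\sum_s\alpha(s)H(\gamma_s^Z):\
   \gamma_s^X=\beta_s^X,\ \gamma_s^Y=\beta_s^Y,\
   \sum_s\alpha(s)\gamma_s^Z=\overline\beta^Z\Bigr\},
\end{aligned}
\end{equation}
where each $\gamma_s$ ranges over $\Gamma_{T_s}$.

\begin{proposition}\label{prop:stage}
For every spectral point,
\[
 \Phi_T(\overline\beta)\ge
 \theta_Xr_X+\theta_Yr_Y+\theta_Zr_Z+\sum_s\alpha(s)\Phi_{T_s}(\beta_s).
\]
\end{proposition}

\begin{proof}
Shift the grades so that they sum to zero, and fix $\varepsilon>0$. For
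large $N$, take an $N$-type $\alpha'$ with the same support as $\alpha$
and with $\alpha'\to\alpha$. By \eqref{eq:exact-type}, there are exact
types $\beta'_s$ within $\varepsilon$ of $\beta_s$ such that
\begin{equation}\label{eq:target}
 U_0=\bigotimes_sT_s^{\otimes N\alpha'(s)}[\beta'_s]
 \quad\text{satisfies}\quad
 \log\phi(U_0)\ge N\sum_s\alpha(s)\Phi_{T_s}(\beta_s)-o(N).
\end{equation}
Put $\beta'_s=\beta_s$ when $\alpha(s)=0$. Let $r'_w$ be the quantities
\eqref{eq:roles} for the primed data. The tensor
$U=T^{\otimes N}[\sum_s\alpha'(s)\beta'_s]$ is a restriction of
$T^{\otimes N}[\overline\beta,2\varepsilon]$. All words below belong
to $U$.

\emph{Compatibility.} A \emph{triple} is an element of $D^N$ with the
marginals of $\alpha'$. It consists of three \emph{coarse words} of grades,
any two of which determine the third. Call it \emph{good} if its type is
$\alpha'$. The set $G$ of good triples has size
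$2^{NH(\alpha')-O(\log N)}$.

Let $g$ be good, and consider the type of a fine word on the positions
where $g$ equals $s$. A word on leg $w$ is \emph{useful} for $g$ if this
type is $\beta_s^{\prime w}$ for all $s$ occurring in $g$. A $Y$-word is
\emph{compatible} with $g$ if, for all such $s$, the type is $\gamma_s^Y$
for some $\gamma_s\in\Gamma_{T_s}$ with $\gamma_s^X=\beta_s^{\prime X}$.
Compatibility of a $Z$-word is defined in the same way, with both
$\gamma_s^X=\beta_s^{\prime X}$ and $\gamma_s^Y=\beta_s^{\prime Y}$
required. Useful words are compatible, and a compatible word refines the
coarse word of $g$. In a nonzero term of the block $g$,
\begin{equation}\label{eq:implications}
\begin{aligned}
 \text{$X$-word useful}&\ \Longrightarrow\ \text{$Y$-word compatible},\\
 \text{$X$- and $Y$-words useful}&\ \Longrightarrow\
   \text{$Z$-word compatible}.
\end{aligned}
\end{equation}
Counting sequences of each conditional type gives positive integers
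\begin{equation}\label{eq:degrees}
 d_w=2^{N(H(\alpha')-r'_w)+O(\log N)}
\end{equation}
with the following properties. A coarse $X$-word lies in at most $d_X$
triples. A fine $Y$-word is compatible with at most $d_Y$ good triples,
and a fine $Z$-word with at most $d_Z$.

\emph{Padding.} Put $d=d_X$ and
$\widetilde U=U\otimes I_Z(d)\otimes I_Y(d)$. For the two new indices
$j,k\in[d]$, append $(j,k)$, $(-j,0)$ and $(0,-k)$ to the words on legs
$X$, $Y$ and $Z$. Coarse words in a triple still sum to zero. Extend the
preceding notions by requiring the appended indices to agree. There are
now $d^2|G|$ good triples, and the three bounds become $d$, $dd_Y$ and
$dd_Z$.

\emph{Hashing.} Take a prime $Q=O(d)$ that exceeds $100d$ and every
difference of two grades. Let $B\subseteq\mathbb Z_Q$ contain no
nontrivial three-term progression and have size
$Q\,2^{-o(N)}$~\cite{behrend}. Choose $b,b'\in\mathbb Z_Q$ and
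$v\in\mathbb Z_Q^{N+2}$ uniformly, and hash coarse words by
\[
 h_X(x)=b+v\cdot x,\qquad h_Y(y)=b'+v\cdot y,\qquad
 h_Z(z)=(b+b'-v\cdot z)/2.
\]
Delete every word whose hash is outside $B$. Since $h_X+h_Y=2h_Z$ on a
triple, the triple survives exactly when its hashes are equal and lie in
$B$. This event has probability $|B|/Q^2$ and is independent of $v$. Given
that one triple survives, a different triple sharing a coarse word with it
survives with probability $1/Q$.

Choose also independent uniform colors $\chi(z)\in[d_Y]$ for the coarse
$Z$-words and $\chi'(g)\in[d_Z]$ for the triples. The first color of a
triple is the color of its $Z$-word.

\emph{Separation.} We now treat the legs in order.
\begin{enumerate}
\item Keep a fine $X$-word only if its coarse word lies in exactly one
surviving triple, that triple is good, and the word is useful for it. Let
$G'$ be the set of surviving good triples that are alone on their coarse
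$X$-word. Every remaining term belongs to a triple in $G'$, which its
$X$-word identifies. Grouping the triples by first color gives $d_Y$
tensors that share only leg $Y$.
\item In each of these tensors, keep a fine $Y$-word only if it is
compatible with exactly one triple of $G'$ of that color, and is useful
for it. By \eqref{eq:implications}, the $Y$-word of a remaining term
identifies the triple of that term. Grouping by second color therefore
gives $d_Z$ tensors that share only leg $Z$.
\item In each of these, keep a fine $Z$-word only if it is compatible with
exactly one triple of $G'$ with those two colors, and is useful for it. By
\eqref{eq:implications}, all three legs now identify the triple, and the
result is a direct sum.
\end{enumerate}
The summand $U_g$ for $g\in G'$ is a copy of $U_0$ with some fine
$Y$- and $Z$-words deleted. Applying Lemma~\ref{lem:sep} to both groupings
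gives
\begin{equation}\label{eq:two-separations}
 d^{p_Y+p_Z}\phi(U)=\phi(\widetilde U)\ge
 \tfrac14\,d_Y^{p_Y-1}d_Z^{p_Z-1}\sum_{g\in G'}\phi(U_g).
\end{equation}

\emph{Counting.} Condition on the survival of a good triple $g$. It fails
to lie in $G'$ with probability at most $d/Q<1/100$. If $g\in G'$, a
useful $Y$-word is lost only when it is compatible with another surviving
good triple of the same first color. Such a triple has the same coarse
$Y$-word as $g$, and hence a different coarse $Z$-word. The probability
that one exists is at most $dd_Y/(Qd_Y)<1/100$. The second color gives the
same bound for a useful $Z$-word. By Markov's inequality, with probability
at least $0.9$ we have $g\in G'$ and lose at most a quarter of the words
on each leg.

Thus, for some choice of the hashes and colors, at least
$0.9\,d^2|G||B|/Q^2=d|G|2^{-o(N)}$ triples have this property. Permuting
positions within the factors of $U_0$ is transitive on the fine words of
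each leg. Lemma~\ref{lem:holes} and \eqref{eq:two-separations} yield
\[
 \phi(U)\ge2^{-o(N)}\,|G|\,
 d_X^{-\theta_X}d_Y^{-\theta_Y}d_Z^{-\theta_Z}\,\phi(U_0).
\]
Insert \eqref{eq:target} and \eqref{eq:degrees}. The terms $H(\alpha')$
cancel because the weights sum to one. Each maximum in \eqref{eq:roles},
including the one defining $P$, is taken over a subset of a fixed compact
set, subject to constraints that are continuous in the data. Hence the
$r_w$ are lower semicontinuous. Since $\theta\ge0$, letting $N\to\infty$
and then $\varepsilon\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laser}]
Use the grades as fine labels. Then $r_Y=H(\alpha_Y)$,
$r_Z=H(\alpha_Z)$ and $\Phi_{T_s}=\log\phi(T_s)$, so
Proposition~\ref{prop:stage} gives the inequality.

The tensor $\un g\otimes I_Z(a)\otimes I_Y(b)=\sum x_{ijk}y_{ij}z_{ik}$ is
tight for the grades $-(2iK^2+jK+k)$, $iK^2+jK$ and $iK^2+k$, where
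$K>\max(a,b)$. The uniform distribution has no penalty, and its marginal
entropies are $\log gab$, $\log ga$ and $\log gb$. Their weighted average
is $\log g+p_Z\log a+p_Y\log b=\log\phi(T)$.
\end{proof}

\subsection{Optimality and first consequences}
\label{sec:consequences}

On a tight support, any two grades determine the third. Ordering the legs
by entropy therefore gives
\[
 \max\{H(\alpha_Y),H(\alpha_Z)\}\le H(\alpha_X)\le H(\alpha_Y)+H(\alpha_Z).
\]
The equality cases of Theorem~\ref{thm:laser} span a dense set of rays in
this cone. Consequently, no continuous homogeneous function of the three
entropies that exceeds the weighted average somewhere on the cone can
replace it when $P(\alpha)=0$. The same holds for \eqref{eq:rule} in the
symmetrized inequality.

The equality cases also give an exact criterion. Call $T$ \emph{tight} if
it is a tight block tensor with one variable of each grade on each leg.

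\begin{corollary}\label{cor:matvec}
Let $T\ne0$ be tight, and let $S=\bigoplus_iI_Z(a_i)\otimes I_Y(b_i)$.
Then $S\lesssim T$ if and only if, for every probability vector $\vartheta$
on $\{X,Y,Z\}$,
\[
 \log\sum_ia_i^{1-\vartheta_Z}b_i^{1-\vartheta_Y}\le
 \max_\alpha\sum_w\vartheta_wH(\alpha_w),
\]
where $\alpha$ ranges over distributions on the support of $T$.
\end{corollary}

\begin{proof}
The two sides are the logarithms of Strassen's support functional with
parameter $\vartheta$ at $S$ and at $T$. These functionals are monotone
under $\lesssim$ among tight tensors~\cite{strassen91}, which proves
necessity. Conversely, take $\vartheta=\theta$ for a spectral point $\phi$.
The left side is then $\log\phi(S)$. The maximum on the right is attained
at a distribution with no penalty, so Theorem~\ref{thm:laser} bounds it by
$\log\phi(T)$. Apply \eqref{eq:duality}.
\end{proof}

For a numerical example, grade the variables of $\CW_5$ by $0$, $1$ and
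$2$ for the indices $0$, $1,\dots,5$ and $6$. Take
\[
 \alpha(011)=0.41,\qquad\alpha(101)=\alpha(110)=0.26,\qquad\alpha(200)=0.07.
\]
Here the marginals determine $\alpha$, so $P(\alpha)=0$. Their entropies
are $H_X=1.28651\ldots$ and $H_Y=H_Z=0.91492\ldots$. As $\CW_5$ is
symmetric, \eqref{eq:rule} gives
\[
 \log\phi(\CW_5)\ge(2H_Y-H_X)
  +\tau\bigl(\tfrac23(H_X-H_Y)+0.31\log5\bigr)>0.5433+0.9675\,\tau .
\]
By \eqref{eq:duality}, $\CW_5^{\otimes N}$ restricts to $2^{0.5433N-o(N)}$
independent products of square matrices of size $2^{0.9675N-o(N)}$. The
corresponding exponent is $(\log7-0.5433)/0.9675<2.341$. One unbalanced
distribution on the first power thus outperforms the level-four witnesses.

\subsection{The recursive program}
\label{sec:recursion}

We recall the parameters of~\cite{advxxz,dupont,zadeh}, without the
optional identifications made in~\cite{zadeh}. A \emph{shape} of level
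$\ell$ is a triple $s$ of nonnegative integers with sum $2^\ell$. The
constituent $T_s$ is the block of $\CW_q^{\otimes2^{\ell-1}}$ whose ternary
grade strings have digit sums $s$. These strings are the fine labels.

The root of the parameter tree has a distribution $\alpha^*$ on shapes of
level $\ell^*$, and one child for each shape. Every other node $v$ has a
shape $s$ and a triple $\beta_v\in\Gamma_{T_s}$, of one of three kinds.
\begin{itemize}
\item If $s$ has a zero coordinate, the strings on the other two legs are
complementary under $L\mapsto\mathbf2-L$, and their distribution is free.
\item If $s$ is a permutation of $(1,1,2)$, the two legs of sum $1$ have
probabilities $(\frac12,\frac12)$ on $(01,10)$. The third has probabilities
$(\mu_v,1-2\mu_v,\mu_v)$ on $(02,11,20)$.
\item Otherwise $v$ is \emph{internal}. Each ordering $r$ of the legs has a
probability $A_{v,r}$, a distribution $\alpha_{v,r}$ on the shapes
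$u\le s$ of the next lower level, and a child $c(u)=c(v,r,u)$ for every
such $u$. Here $\beta_v=\sum_rA_{v,r}B_{v,r}$, where
$B_{v,r}=\sum_u\alpha_{v,r}(u)\,\beta_{c(u)}\otimes\beta_{c(s-u)}$.
\end{itemize}
Fix an internal node and an ordering $r=(x,y,z)$, and put
$a_u=\alpha_{v,r}(u)+\alpha_{v,r}(s-u)$. Group the shapes $u$ by the value
of $u_y$, except that each shape with $u_z=0$ forms a group of its own.
Let $\eta_y$ be the sum, over the groups, of the total $a$-weight times the
entropy of the $a$-weighted average of $\beta^y_{c(u)}$. Define $\eta_z$
likewise, grouping by $u_z$ and isolating the shapes with $u_xu_y=0$. The
local role quantities are
\begin{equation}\label{eq:local}
 c_X=H((\alpha_{v,r})_x)-P(\alpha_{v,r}),\qquad
 c_Y=H(B_{v,r}^y)-\eta_y,\qquad c_Z=H(B_{v,r}^z)-\eta_z.
\end{equation}
The root totals $R_{0,k}$ are given by the same formulas with the ordering
$(X,Y,Z)$, with $\alpha^*$ in place of both $\alpha_{v,r}$ and $a$, and
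with the $\alpha^*$-average of the children's distributions in place of
$B_{v,r}$.

A child of the root has mass $m_v=\alpha^*(s)$, and $c(v,r,u)$ has mass
$m_vA_{v,r}a_u$. The total $R_{\ell,k}$ is the sum of $m_vA_{v,r}c_k$ over
all orderings and all internal nodes of level $\ell$. The stages are
$t\in\{0,3,4,\dots,\ell^*\}$. A leaf of type $(1,1,2)$ contributes
\begin{equation}\label{eq:leaf}
 \frac{m_v}3\bigl(2+H(\mu_v,1-2\mu_v,\mu_v)\bigr)\ \text{to }E_2,
 \qquad \frac{m_v}3(2-2\mu_v)\log q\ \text{to }M.
\end{equation}
A leaf with a zero coordinate contributes $m_v\kappa_v/3$ to $M$. Here
$\kappa_v$ is the entropy of the free distribution, plus $\log q$ times the
expected number of digits equal to $1$.

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
We first bound the quantities \eqref{eq:roles} below by the published
ones. At the root, consider a family $(\gamma_s)$ that is feasible for
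$r_Y$. If $s_Z=0$, the $Y$-string is the complement of the $X$-string, so
$\gamma_s^Y=\beta_s^Y$. A string determines its digit sum. The constraint
on $\sum_s\alpha^*(s)\gamma_s^Y$ therefore fixes the weighted sum of the
$\gamma_s^Y$ in each remaining group. Concavity of entropy bounds the
maximum in \eqref{eq:roles} by $\eta_Y$, and so $r_Y\ge R_{0,Y}$. The
argument for $r_Z\ge R_{0,Z}$ is the same, since the $Z$-string is
determined by the $X$- or $Y$-string when $s_Xs_Y=0$.

At an internal node, grade $T_s=\sum_uT_u\otimes T_{s-u}$ by the digit sums
of the left halves. Use the ordering $r$, the distribution $\alpha_{v,r}$,
and the triples $\beta_{c(u)}\otimes\beta_{c(s-u)}$. Bound the entropy of
each $\gamma_u^y$ by the sum of the entropies of its two halves, and apply
the root argument to each half. This gives two expressions of the form
$\eta_y$, with weights $\alpha_{v,r}(u)$ and $\alpha_{v,r}(s-u)$. By
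concavity their sum is at most $\eta_y$ with weights $a_u$. Hence
$r_Y\ge c_Y$, and likewise $r_Z\ge c_Z$.

Let $F_v$ be the average of $\Phi_{T_s}(\beta_v)$ over the six spectral
points $\phi^\sigma$. For every ordering of the legs, the weights
\eqref{eq:weights} average to
\[
 \overline\theta=\Bigl(\frac{2\tau-3}3,\ \frac{3-\tau}3,\ \frac{3-\tau}3\Bigr).
\]
Concavity of $\Phi$, Proposition~\ref{prop:stage} and
Lemma~\ref{lem:product} now give, at an internal node,
\begin{equation}\label{eq:node}
 F_v\ge\sum_rA_{v,r}\Bigl(\sum_k\overline\theta_kc_k
        +\sum_ua_uF_{c(v,r,u)}\Bigr).
\end{equation}
Since $\CW_q$ is symmetric, the root gives
$2^{\ell^*-1}\log\phi(\CW_q)\ge\sum_k\overline\theta_kR_{0,k}+\sum_vm_vF_v$,
with the last sum over its children.

At a leaf with a zero coordinate, the restricted powers are inner products
whose logarithmic length per copy tends to $\kappa_v$. So
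$F_v=\tau\kappa_v/3$. At a leaf of type $(1,1,2)$, grade by the first
digit. There are two blocks of volume $q$ and two of volume $q^2$, all of
them matrix products. Give them probabilities $\mu_v,\mu_v$ and
$\frac12-\mu_v,\frac12-\mu_v$. The marginals determine this distribution.
Apply Proposition~\ref{prop:stage} with each leg in the first role, and
average. This bounds $m_vF_v$ below by the first term of \eqref{eq:leaf}
plus $\tau$ times the second.

Expand \eqref{eq:node} down the tree. The identity
$\sum_k\overline\theta_kR_{t,k}=\overline R_t+(\tau-2)(R_{t,X}-\overline R_t)$
turns the result into \eqref{eq:recursive}.
\end{proof}

The penalties may be replaced by their entropy-dual upper bounds, because
$\overline\theta_X\ge0$. In the notation of~\cite{zadeh}, the right side of
\eqref{eq:recursive} is then $C-\mathcal L$, where $\mathcal L$ is the
search Lagrangian with target $\tau$, no quadratic term, and all six
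multipliers equal to $(\tau-2)/3$. With these multipliers, the search
objective is itself a certificate.

\section{A construction with no retained exponent}
\label{sec:construction}

\subsection{Volumes and completion}

Fix a spectral point $\phi$, and define the \emph{volume}
\[
 V(T)=\Bigl(\prod_{\sigma\in S_3}\phi^\sigma(T)\Bigr)^{1/(2\tau)}.
\]
It is multiplicative, monotone under degeneration, and invariant under
permuting the legs. Also $V(\un{a,b,c})=abc$. As in~\cite{oai94,dlsw},
nonzero tensors that share only one leg satisfy
\begin{equation}\label{eq:superadd}
 V\Bigl(\sum_hU_h\Bigr)\ge\sum_hV(U_h).
\end{equation}
Indeed, expand the $N$th power of the sum and keep the $K$ products in
which each $U_h$ occurs $N_h$ times. They are isomorphic and share only
one leg. Lemma~\ref{lem:sep}, multiplied over the six points
$\phi^\sigma$, bounds their total volume below by a constant times
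$K\prod_hV(U_h)^{N_h}$. Choose $N_h$ asymptotically proportional to
$V(U_h)$ and take $N$th roots.

Call a tensor \emph{$W$-shaped} if each leg has classes $0,1$ and the only
nonzero blocks are $A$, $B$ and $C$, in classes $100$, $010$ and $001$.
For $a,b,c>0$, let $\Psi(a,b,c)$ be the infimum of $V(T)/\lambda$ over all
$\lambda>0$ and all $W$-shaped $T$ whose blocks have volumes at least
$\lambda a,\lambda b,\lambda c$. This function is symmetric, nondecreasing
and homogeneous of degree one.

We use one kind of degeneration repeatedly. If integer weights on the
classes sum to at least $e$ on every nonzero block, then the tensor
degenerates to the sum of the blocks of weight $e$.

\begin{lemma}[Completion, after~\cite{oai258}]\label{lem:completion}
For $x,y>0$,
\[
 \Psi(x,y,1)\ge1+y,\qquad
 \Psi(x,y,1)^2\ge\Psi\bigl(x(x+2),\,y(y+2),\,1\bigr).
\]
\end{lemma}

\begin{proof}
Deleting class $1$ on leg $X$ leaves $B+C$. These blocks share only $X$,
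so \eqref{eq:superadd} gives the first inequality.

In $T\otimes T$, define the new class on legs $X$ and $Y$ to be the maximum
of the two old classes, and on leg $Z$ their minimum. The new classes sum
to $2$ on $A\otimes B$ and $B\otimes A$, and to $1$ on all other products.
Hence $T\otimes T$ degenerates to the $W$-shaped tensor with blocks
\[
 A\otimes A+A\otimes C+C\otimes A,\qquad
 B\otimes B+B\otimes C+C\otimes B,\qquad C\otimes C.
\]
The summands of the first block share only $Y$, and those of the second
share only $X$. Apply \eqref{eq:superadd}.
\end{proof}

\subsection{Using two corners through parity}

Call a tensor a \emph{diamond} if, after permuting its legs, it has four
blocks $U_{jk}$, for $j,k\in\{0,1\}$, lying in classes $(j+k,j,k)$. Its
\emph{corners} are $U_{00}$ and $U_{11}$. Deleting either corner leaves a
$W$-shaped tensor. The next lemma allows their volumes to be added.

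\begin{lemma}[Parity]\label{lem:parity}
If a diamond $U$ has $V(U_{00})\ge a$, $V(U_{11})\ge c$ and
$V(U_{01}),V(U_{10})\ge b$, with $a,b,c>0$, then
\[
 V(U)^2\ge2b^2\,\Psi\bigl((a+c)/b,\,1,\,1\bigr).
\]
\end{lemma}

\begin{proof}
The blocks of $U\otimes U$ are indexed by $j,k\in\{0,1\}^2$, and their
class on leg $X$ is $i=j+k$. Define new classes in $\{0,1\}$ as the
residues modulo two of $i_1+i_2$, $j_1+j_2$ and $1+k_1+k_2$. Their sum is
odd, so it is $1$ or $3$. Degenerate to the blocks with sum $1$, which form
a $W$-shaped tensor.

In the block $010$, keep only $i=11$. The remaining pairs are
$(j,k)=(01,10)$ and $(10,01)$. They share only $X$, so this block has
volume at least $2b^2$. The same bound holds for the block $001$, using
$(j,k)=(00,11)$ and $(11,00)$.

The block $100$ consists of the four pairs with $j\in\{00,11\}$ and
$k\in\{01,10\}$. Their $X$-classes $01,10,12,21$ are distinct. The two
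pairs with $j=00$ share only $Y$, and their sum has volume at least $2ab$.
The two with $j=11$ similarly give $2bc$. These two sums share only $Z$,
so the block has volume at least $2b(a+c)$. The claim follows from the
homogeneity of $\Psi$.
\end{proof}

\subsection{Three degenerations of the tensor square}

Let $T_{ijk}$ now denote the constituents of $\CW_5^{\otimes2}$. Those with
a zero coordinate are inner products~\cite{cw}. In particular,
$V(T_{022})=5^2+2=27$ and $V(T_{013})=2\cdot5=10$, and these volumes are
unchanged by permuting the indices.

\emph{The constituent $T_{112}$.} Take as classes the first digits on legs
$X$ and $Y$ and the second digit on leg $Z$. The last is the sum of the
first two, so $T_{112}$ is a diamond. Its corners are the products of the
blocks $002$ and $110$ of $\CW_5$, of volume $5$. Its other blocks are the
products of $011$ and $101$, of volume $25$. By Lemma~\ref{lem:parity},
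\begin{equation}\label{eq:step1}
 V(T_{112})^2\ge1250\,\Psi(0.4,1,1).
\end{equation}

\emph{The square.} On leg $X$, assign class $0$ to grade $0$, class $1$ to
grades $1,2$, and class $2$ to grades $3,4$. On legs $Y$ and $Z$, assign
class $1$ to grades $0,1$ and class $0$ to the other grades. The $Y$-class
plus the $Z$-class minus the $X$-class equals $1$ on the shapes
$004,013,031,040,211$. It equals $0$ on the other ten shapes. Hence
$\CW_5^{\otimes2}$ degenerates to the diamond with blocks
\begin{align*}
 U_{00}&=T_{022},& U_{10}&=T_{103}+T_{202}+T_{112},\\
 U_{11}&=T_{301}+T_{310}+T_{400},& U_{01}&=T_{130}+T_{220}+T_{121}.
\end{align*}
We have $V(U_{00})=27$. Restricting $U_{11}$ to $X$-grade $3$ leaves two
constituents that share only $X$, so $V(U_{11})\ge20$. The blocks $U_{10}$
and $U_{01}$ differ by an exchange of legs. Thus, whenever
$0<b\le V(U_{10})$,
\begin{equation}\label{eq:step3}
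 V(\CW_5)^4\ge2b^2\,\Psi(47/b,1,1).
\end{equation}

\emph{The middle blocks.} In $U_{10}$, assign class $1$ to $X$-grade $2$,
$Y$-grade $1$ and $Z$-grade $3$, and class $0$ to the other grades. Each of
the three constituents has exactly one class equal to $1$. So $U_{10}$ is
$W$-shaped, and
\begin{equation}\label{eq:step2}
 V(U_{10})\ge\Psi\bigl(10,27,V(T_{112})\bigr).
\end{equation}

\section{Rigorous verification}
\label{sec:verification}

It remains to bound three values of $\Psi$. A \emph{chain} is a list of
rows $(x,y,m,L)$ of positive numbers, with $m$ omitted in the last row,
that satisfies the following conditions. The last row has $L\le1+y$. If a
row is followed by $(x',y',m',L')$, then
\begin{equation}\label{eq:check}
 \operatorname{sort}\bigl(x(x+2),\,y(y+2),\,1\bigr)\ge m\,(x',y',1)
 \qquad\text{and}\qquad L^2\le mL',
\end{equation}
where the triple is sorted increasingly and compared entry by entry.

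\begin{proposition}[Chain implication]\label{prop:chain}
Every row of a chain satisfies $\Psi(x,y,1)\ge L$, for every spectral
point.
\end{proposition}

\begin{proof}
The last row follows from the first inequality of
Lemma~\ref{lem:completion}. For an earlier row, the second inequality and
backward induction give $\Psi(x,y,1)^2\ge m\Psi(x',y',1)\ge mL'\ge L^2$.
\end{proof}

Table~\ref{tab:certificate} lists three chains. Its entries are exact
terminating decimals, and each instance of \eqref{eq:check} requires only
a few multiplications.

\begin{table}[ht]
\centering\footnotesize
\setlength{\tabcolsep}{3.5pt}
\begin{tabular}{@{}cccc@{\qquad}cccc@{\qquad}cccc@{}}
\toprule
\multicolumn{4}{c}{Chain I}&\multicolumn{4}{c}{Chain II}
 &\multicolumn{4}{c}{Chain III}\\
$x$&$y$&$m$&$L$&$x$&$y$&$m$&$L$&$x$&$y$&$m$&$L$\\
\midrule
0.4000&1.0000&3.0000&2.0867&0.1958&0.5286&1.3366&1.5574&0.5909&1.0000&3.0000&2.1939\\
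0.3200&0.3333&1.0000&1.4515&0.3216&0.7481&2.0558&1.8148&0.3333&0.5103&1.2810&1.6045\\
0.7424&0.7776&2.1598&2.1071&0.3631&0.4864&1.2093&1.6022&0.6070&0.7806&2.1705&2.0098\\
0.4630&0.9426&2.7736&2.0557&0.7095&0.8269&2.3375&2.1228&0.4607&0.7290&1.9894&1.8611\\
0.3605&0.4111&1.0000&1.5237&0.4278&0.8224&2.3211&1.9280&0.5026&0.5698&1.4642&1.7412\\
0.8509&0.9912&2.9648&2.3217&0.4308&0.4474&1.0949&1.6015&0.6829&0.8590&2.4558&2.0707\\
0.3372&0.8182&--&1.8182&0.9133&0.9564&2.8275&2.3426&0.4071&0.7460&--&1.7460\\
&&&&0.3536&0.9410&--&1.9410&&&&\\
\bottomrule
\end{tabular}
\caption{The complete certificate for Theorem~\ref{thm:cw5}.}
\label{tab:certificate}
\end{table}

\begin{proof}[Proof of Theorem~\ref{thm:cw5}]
Chain I and \eqref{eq:step1} give
\[
 V(T_{112})^2\ge1250\cdot2.0867>51.07^2.
\]
Since $10/51.07>0.1958$ and $27/51.07>0.5286$, Chain II and
\eqref{eq:step2} give
\[
 V(U_{10})\ge51.07\cdot1.5574>79.53.
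\]
Since $47/79.53>0.5909$, Chain III and \eqref{eq:step3} give
\[
 V(\CW_5)^4\ge2\cdot79.53^2\cdot2.1939>27750>27692.2881=12.9^4.
\]
Put $\Lambda=27750^{1/4}$. As $\CW_5$ is symmetric,
$\phi(\CW_5)=V(\CW_5)^{\tau/3}\ge\Lambda^{\tau/3}$ for every spectral
point. Choose integers $k,n_0$ with $12.9^k<n_0^3\le\Lambda^k$. Then
\eqref{eq:duality} gives $\un{n_0,n_0,n_0}\lesssim\CW_5^{\otimes k}$.
Supplying the diagonal factor by further copies of $\CW_5$ shows that
$\CW_5^{\otimes(kL+o(L))}$ restricts to $\un{n_0^L,n_0^L,n_0^L}$ as
$L\to\infty$. The strict inequality $n_0^3>12.9^k$ absorbs the $o(L)$ term.
Finally, $3\log7/\log12.9=2.2828\ldots$.
\end{proof}

\section{Discussion}

The minimum in the laser method comes from requiring the output to be a
direct sum of the chosen constituents and nothing more. Once inner products
are also allowed, each stage contributes a fixed linear function of its
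role totals. Balancing the roles is then unnecessary, and the first-power
example shows that a strongly unbalanced choice can be much better.

Our optimality statement concerns rules that depend only on the three
marginal entropies. We do not claim that the coefficient of the penalty is
optimal, or that the unweighted surrogate is valid when $J<0$. Nor is the
constant $12.9$ optimized. A volume of $7^{4/3}\approx13.39$ per copy would
give the exponent $9/4$, and we do not know whether $\CW_5$ attains it.

\paragraph{Computational assistance.}
This manuscript was prepared by an AI system. Its numerical values were
obtained without software. All data needed to repeat the checks appear in
the text.

\appendix
\section{Repair and product lemmas}

\subsection{Repairing holes}

\begin{proof}[Proof of Lemma~\ref{lem:holes}]
Take $L$ independent random translates of $U'$ under the group, where
$L=O(N)$ is a sufficiently large power of two. By transitivity, Hoeffding's
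inequality and a union bound, we may fix them so that every class is
missing from fewer than $L/3$ translates.

Consider a triple of classes, one from each leg. For an interval
$I\subseteq[L]$, add up the numbers of translates in $I$ from which each of
the three classes is missing. For $I=[L]$ this total is less than $|I|$.
Bisect $I$ and pass to the first half that still has this property. After
$\log L$ steps we reach a translate containing all three classes. At each
step, record the three individual counts for both halves.

There are at most $(L+1)^{6\log L}$ records. A record determines the
intervals visited and imposes a separate condition on each class. The
triples with a given record thus form a product set, all of whose classes
are present in one translate. Hence $U$ is a sum of $2^{O(\log^2N)}$
restrictions of $U'$, and subadditivity finishes the proof.
\end{proof}

\subsection{Products of split distributions}

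\begin{proof}[Proof of Lemma~\ref{lem:product}]
Fix $\varepsilon>0$. Choose exact types $\gamma,\gamma'$ near
$\beta,\beta'$ as in \eqref{eq:exact-type}, and put
$U=T^{\otimes N}[\gamma]\otimes(T')^{\otimes N}[\gamma']$. The group
$S_N\times S_N$ is transitive on the pairs of words on each leg. For a
uniformly random pair on leg $w$, the number of positions with a given pair
of labels is hypergeometric, with variance at most $N$. By Chebyshev's
inequality, the joint type is within $\varepsilon$ of
$\gamma^w\otimes\gamma^{\prime w}$ with probability tending to one. Delete
the other pairs. The result is a restriction of
$(T\otimes T')^{\otimes N}[\beta\otimes\beta',3\varepsilon]$, and by
Lemma~\ref{lem:holes} its value under $\phi$ is at least
$2^{-o(N)}\phi(U)$. Let $N\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\end{document}
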